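# What Does AGZO Optimize? Universal Dynamics and a Sharp Stability Threshold for Activation-Guided Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation-Guided Zeroth-Order optimization (AGZO) perturbs a linear layer inside the dominant subspace of its input activations. The subspace and the loss come from the same minibatch, so good alignment at each step does not determine where many steps lead. We study the resulting dynamics for one layer with i.i.d. inputs and strongly convex losses. For every anisotropic centered Gaussian input and every rank below that of the batch, there is a noiseless weighted least-squares problem on which AGZO diverges almost surely. For Gaussian inputs in $\mathbb R^d$ with distinct covariance eigenvalues, the mean dynamics of rank-one AGZO with exact SVD can equal *any* polynomial vector field that vanishes at the origin, on an attracting subspace of the optimal dimension $d-1$. With the default three power iterations, four weights suffice for the Lorenz system. We also find a sharp stability threshold. At batch size $m$, rank-one AGZO without power iteration converges on all well-specified problems whose loss has condition number below $\big(\frac{\sqrt m+1}{\sqrt m-1}\big)^2$. Above this value it can diverge with any number of power iterations. With exact SVD the threshold falls to $1$.

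## 1 Introduction

Zeroth-order (ZO) methods such as MeZO (Malladi et al., 2023) fine-tune language models with forward passes alone. Their random perturbations are poorly aligned with the gradient, and several recent methods use forward activations to improve them. AGZO (Lin et al., 2026) perturbs each linear layer within the leading singular subspace of its current activation matrix. ZO-Act (Dong et al., 2026) computes such a subspace once, and AIM-ZO (Xie et al., 2026) tracks one over time. SZO (Hübotter et al., 2026) shapes the perturbation with a power of the batch covariance.

AGZO uses each minibatch twice: to choose a subspace, and to evaluate the loss along it. Every step decreases its own minibatch loss to first order, so the method looks safe. However, each example helps to choose the projection that is applied to its own gradient.

We show that this coupling replaces each input $x$ in the gradient formula by a nonlinear function $\psi(x)$. For inputs with a positive density there are then only two possibilities. If $\psi(x)$ is always parallel to $x$, AGZO descends a reweighted loss. Otherwise it diverges on some noiseless least-squares problem, however small the steps are.

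We make three contributions:

- We prove this dichotomy for every rank and every number of power iterations. Among centered Gaussians, only isotropic inputs fall on the safe side.
- We show that convexity places almost no restriction on the mean dynamics of AGZO. They include arbitrary polynomial flows, even when all examples share one minimizer.
- We find the exact condition number at which rank-one AGZO loses stability, both without power iteration and with exact SVD. The first threshold is also exact for SZO-1.

## 2 Background: Activation-Guided Fine-Tuning

We consider one linear layer with scalar output and minimize

$$F(w)=\mathbb E\,\ell(\langle w,x\rangle;\xi),\qquad w\in\mathbb R^d .$$

An example $\xi$ consists of an input $x$ and possibly a label. The loss $\ell(z;\xi)$ is convex and $C^2$ in $z$. Throughout, $x$ has moments of all orders and $\mathbb E xx^\top\succ0$. A minibatch $B$ holds $m$ i.i.d. examples and has average loss $f(w;B)$. With $H=[x_1,\dots,x_m]$ and $q_i=\ell'(\langle w,x_i\rangle;\xi_i)$, we have $\nabla f=Hq/m$.

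### 2.1 The AGZO Iteration

Fix a rank $1\le r<\min\{d,m\}$ and a number $K\ge0$ of power iterations. AGZO draws a standard Gaussian $\Omega\in\mathbb R^{m\times r}$ and computes an orthonormal basis $A$ of the range of $(HH^\top)^KH\Omega$. It then draws $R\sim\mathcal N(0,I_r)$, sets $\Delta=AR$, and updates

$$w_{t+1}=w_t-\eta_t\,\frac{f(w_t+\mu\Delta;B)-f(w_t;B)}{\mu}\,\Delta. \tag{1}$$

Lin et al. use $r=1$ and $K=3$. We write $K=\infty$ for exact SVD with ties broken uniformly at random, and $\mu=0$ for exact directional derivatives. When $r>1$ we assume that $x$ has a density. When $H=0$ we set $A=0$.

The *mean update* is

$$b(w)=\mathbb E\big[AA^\top\nabla f(w;B)\big].$$

It is the mean of the estimator in (1) when $\mu=0$. For quadratic losses this holds for every $\mu$, since the additional term is odd in $R$. We call $\dot w=-b(w)$ the *mean dynamics*. Positive step sizes are *admissible* if $\sum\eta_t=\infty$ and $\sum\eta_t^2<\infty$.

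### 2.2 Noiseless Weighted Least Squares

A *weighted least-squares* problem has $\ell(z;\xi)=\frac12c(x)z^2$ with a bounded weight $c\ge1$. Every example is fitted exactly at $w=0$. We say that AGZO **diverges** on such a problem if the following hold for every $\mu\ge0$:

1. For any positive steps with $\sum\eta_t=\infty$, we have $\mathbb EF(w_t)\to\infty$ for almost every $w_0$.
2. For any admissible steps, $F(w_t)\to\infty$ almost surely for almost every $w_0$.

### 2.3 Limitations of Existing Analyses

Lin et al. prove that one AGZO step aligns better with its minibatch gradient than one MeZO step (their Theorem 5.6). They also describe the mean step as a projected gradient of a smoothed objective (their Proposition 5.1). That identity is valid batch by batch. Its population form treats $A$ as independent of $B$, which is not the case in (1). ZO-Act is analyzed on a fixed subspace, and the analysis of AIM-ZO concerns tracking, gradient capture and alignment.

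Failures are known when a projection is computed from the *gradient*. GaLore can stall under anisotropic gradient noise (He et al., 2024), and distributed Top-1 compression can diverge on quadratics (Beznosikov et al., 2023). The AGZO subspace never sees the loss or the labels, so those constructions do not apply.

The closest work is that of Goldshlager, Hu and Lin (2025), on the same-batch coupling in subsampled natural gradient descent. They write the mean step using a weight matrix on the samples, as we do in Appendix A.5, and obtain convergence by switching to volume sampling.

We keep i.i.d. sampling and ask which dynamics AGZO can produce on a convex problem, and when it must find the minimizer.

## 3 Structural Analysis of the Mean Update

### 3.1 AGZO Replaces Inputs by Instruments

We first average over $\Omega$.

**Lemma 3.1.** *Let $S=HH^\top=\sum_k\lambda_ku_ku_k^\top$ have rank at least $r$, with $\lambda_1\ge\dots\ge\lambda_d$. Then*

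$$\mathbb E[AA^\top\mid H]=\mathcal P(S):=\sum_kp_ku_ku_k^\top .$$

*The weights depend only on the ratios of the nonzero eigenvalues and vanish when $\lambda_k=0$. They satisfy $1\ge p_1\ge\dots\ge p_d\ge0$ and $\sum p_k=r$. Moreover, $p_1>p_d$ unless $S$ is a multiple of $I$.*

*Proof.* See Appendix A.1.

Let $S'=\sum_{i=2}^mx_ix_i^\top$, and define

$$\psi(x)=\mathbb E\big[\mathcal P(xx^\top+S')\big]\,x,\qquad \bar P=\mathbb E\,\mathcal P(S').$$

The map $\psi$ depends on the input law and on $(m,r,K)$, but not on the loss.

**Proposition 3.2.** *The mean update is*

$$b(w)=\mathbb E\big[\ell'(\langle w,x\rangle;\xi)\,\psi(x)\big]. \tag{2}$$

*The map $\psi$ is odd, $|\psi(x)|\le|x|$, and $\langle\psi(x),x\rangle\ge0$. If the input has a density, then $\psi$ is continuous and*

$$\lim_{t\to\infty}\frac{\psi(tx)}t=x,\qquad \lim_{t\to0}\frac{\psi(tx)}t=\bar Px. \tag{3}$$

*Proof.* See Appendix A.1.

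Thus $b(w)=0$ is an instrumental-variable equation with instrument $\psi(x)$. By (3), a large input pulls the subspace onto itself, while a small input is projected onto a subspace chosen by the others. This mismatch drives our constructions.

### 3.2 From Saddles to Divergence

For weighted least squares, (2) becomes $b(w)=J[c]\,w$, where

$$J[c]=\mathbb E\big[c(x)\psi(x)x^\top\big].$$

Call a real matrix a *simple saddle* if it has one simple negative eigenvalue and all other eigenvalues have positive real part. This is an open condition.

**Proposition 3.3.** *If $J[c]$ is a simple saddle, then AGZO diverges.*

*Proof.* See Appendix A.2.

## 4 Universality of AGZO Dynamics

In this section the input has an everywhere positive density. The input law is fixed, and only the loss is chosen.

### 4.1 Arbitrary Flows on a Free Subspace

Call a subspace $L\subset\mathbb R^d$ **free** if $\psi(L^\perp)$ spans $\mathbb R^d$. Write $w_\perp$ for the component of $w$ orthogonal to $L$.

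**Theorem 4.1.** *Let $L$ be free, let $V:L\to L$ be a polynomial vector field with $V(0)=0$, and let $\rho>0$. There is a loss $\ell(z;x)$, polynomial in $z$, with $\ell''\ge1$ and $\ell(0;x)=\ell'(0;x)=0$, such that*

- *(a) $-b(w)=V(w)$ for all $w\in L$;*
- *(b) $\langle w_\perp,b(w)\rangle\ge\rho|w_\perp|^2$ whenever $|w|\le\rho$.*

*The loss equals $z^2/2$ for $x$ outside finitely many balls. If $V$ is linear, it is a weighted least-squares loss.*

*Proof.* See Appendix A.3.

So the mean dynamics equal $V$ on $L$, and approach $L$ exponentially fast within any prescribed ball. Meanwhile $F$ is strongly convex, and every minibatch loss is minimized at $0$.

**Corollary 4.2.** *Exactly one of the following holds.*

- *(i) $\psi(x)=\omega(x)x$ for a scalar function $0\le\omega\le1$. Then, for every loss, the mean dynamics are the gradient flow of $\mathbb E[\omega(x)\ell(\langle w,x\rangle;\xi)]$. This case requires $\bar P=\frac rdI$.*
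- *(ii) There is a free line, and AGZO diverges on some weighted least-squares problem.*

*Proof.* See Appendix A.3.

In case (i), the subspace extracted from $m-1$ samples favors no direction on average. Activation guidance is intended for the opposite situation.

### 4.2 Gaussian Inputs

**Theorem 4.3.** *Let $x\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.*

- *(a) For all $m$, $r$ and $K$, case (i) holds if and only if $\Sigma$ is a multiple of $I$.*
- *(b) Let $r=1$ and let $\Sigma$ have distinct eigenvalues. For every $m\ge2$ there is a free subspace of dimension $d-\lceil d/(K+2)\rceil$ if $K<\infty$, and of dimension $d-1$ if $K=\infty$.*

*Proof.* See Appendix A.4.

The dimension $d-1$ is optimal. By (2), $\operatorname{div}b=\mathbb E[\ell''\langle x,\psi(x)\rangle]\ge0$, so the field $V(w)=w$ cannot be realized on all of $\mathbb R^d$.

## 5 Provable Stability Threshold of AGZO

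Section 4 puts no upper bound on the curvature of the loss. We now bound it and allow any dimension and input law. A problem has *condition number at most $\kappa$* if $1\le\ell''\le\kappa$. It is *well specified* if some $w^*$ satisfies

$$\mathbb E[\ell'(\langle w^*,x\rangle;\xi)\mid x]=0,\qquad \mathbb E|\ell'(\langle w^*,x\rangle;\xi)\,x|^2<\infty .$$

Weighted least squares is well specified. We say that AGZO **converges** if $w_t\to w^*$ almost surely for $\mu=0$, all admissible steps and all $w_0$. Put

$$\kappa_m=\Big(\frac{\sqrt m+1}{\sqrt m-1}\Big)^2=1+\frac4{\sqrt m}+O(1/m).$$

**Theorem 5.1.** *Let $r=1$ and $m\ge2$.*

- *(a) If $K=0$ and $\kappa<\kappa_m$, AGZO converges on every well-specified problem with condition number at most $\kappa$.*
- *(b) For every $0\le K\le\infty$ and $\kappa>\kappa_m$, AGZO diverges on a weighted least-squares problem with three input points in $\mathbb R^2$ and weights in $\{1,\kappa\}$.*
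- *(c) For every $\kappa>1$ there is a weighted least-squares problem with weights in $\{1,\kappa\}$ on which AGZO diverges for $K=\infty$ and for all large finite $K$.*
- *(d) On well-specified problems with $\kappa=1$, AGZO converges for every finite $K$. It also converges for $K=\infty$ if the input has a positive density.*

*Proof.* See Appendices A.5 and A.6.

The threshold is therefore exactly $\kappa_m$ for $K=0$ and exactly $1$ for $K=\infty$. Larger batches lower it: $\kappa_4=9$, whereas $\kappa_{1024}<1.14$. Part (d) also shows that rank one need not leave an error floor, because the subspace fluctuates from batch to batch.

**Remark 5.2 (the coupling is the cause).** Let $K<\infty$ and compute $A$ from an independent batch. The mean update becomes $\mathbb E[\mathcal P(S)]\nabla F(w)$, with $\mathbb E\,\mathcal P(S)\succ0$. Step 1 of Appendix A.5, applied to $F(w_t)-F(w^*)$, then gives convergence for every finite $\kappa$. The same holds for MeZO.

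**Remark 5.3 (SZO).** With batch-level loss differences, SZO-$\alpha$ uses a Gaussian perturbation with covariance proportional to $\mathcal P(S)=S^\alpha/\operatorname{tr}S^\alpha$. For $\alpha>0$ this map is continuous away from $0$ and has all the properties in Lemma 3.1 with $r=1$. The proofs of Theorems 4.1, 4.3(a) and 5.1(b) therefore apply unchanged. For $\alpha=1$, the kernel in Step 3 of Appendix A.5 is $\int_0^\infty\langle x_1,x_2\rangle e^{-\theta\sum_i|x_i|^2}d\theta$, which is positive semidefinite. Hence $\kappa_m$ is also the exact threshold of SZO-1.

## 6 Worked Examples

### 6.1 Chaos at the Default Settings

Take $r=1$, $K=3$, any $m\ge2$, and $x\sim\mathcal N(0,\operatorname{diag}(4,3,2,1))$. Theorem 4.3(b) gives a free subspace of dimension three. By Theorem 4.1, some strongly convex loss makes it attracting on a large ball, with mean dynamics exactly

$$\dot w_1=10(w_2-w_1),\qquad \dot w_2=w_1(28-w_3)-w_2,\qquad \dot w_3=w_1w_2-\tfrac83w_3$$

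in orthonormal coordinates on the subspace. This is the Lorenz system. On the same problem, the mean dynamics of MeZO converge to $0$ exponentially fast.

### 6.2 Three Points in the Plane

The problem in Theorem 5.1(b) has two equally likely common inputs and one rare, large input. Here $\delta$ is small and $N$ is large.

| Input | Weight | Frequency |
|---|---|---|
| $(1,\delta\sqrt\kappa)$ | $1$ | common |
| $(1,-\delta)$ | $\kappa$ | common |
| $(N,0)$ | $1$ | rare |

Every activation matrix has singular values with $\sigma_2/\sigma_1=O(\delta)$. Divergence thus occurs under arbitrarily strong spectral concentration, the regime that motivates AGZO.

## 7 Conclusions

AGZO solves an instrumental-variable equation that need not come from any objective. On strongly convex problems with Gaussian inputs, its iterates can diverge and its mean dynamics can be chaotic. A convergence guarantee for all input laws requires a loss with condition number $1+O(m^{-1/2})$. Computing the subspace from an independent batch removes this restriction.

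For $1\le K<\infty$ we have shown only that the threshold lies in $[1,\kappa_m]$ and tends to $1$ as $K\to\infty$. Our results concern one layer with i.i.d. inputs, and the divergent losses are constructed. They do not measure how often the instability arises in language models.

## Appendix A: Proofs

The letter $C$ denotes constants that may change from line to line.

### A.1 The Instrument Representation

**Proof of Lemma 3.1.** For $K=\infty$, the weight is $1$ on eigenvalues above $\lambda_r$ and $0$ on those below. The remainder is shared equally among eigenvalues equal to $\lambda_r$. All claims follow.

Let $K<\infty$. Given $H$, the matrix $S^KH\Omega$ has the law of $S^{K+1/2}\Gamma$, with $\Gamma\in\mathbb R^{d\times r}$ standard Gaussian. Work in the eigenbasis of $S$. Flipping signs of rows of $\Gamma$ shows that the expected projector is diagonal. Put $\nu_k=\lambda_k^{2K+1}$ and let $\gamma_k^\top$ be the rows of $\Gamma$. Then

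$$p_k=\mathbb E\,\tau_k,\qquad \tau_k=\nu_k\gamma_k^\top\Big(\sum_j\nu_j\gamma_j\gamma_j^\top\Big)^{-1}\gamma_k . \tag{4}$$

The $\tau_k$ are the diagonal entries of a rank-$r$ projector, and $p_k>0$ exactly when $\lambda_k>0$. Each $\tau_k$ is nonincreasing in $\nu_j$ for $j\ne k$, and $\partial\tau_k/\partial\log\nu_k=\tau_k(1-\tau_k)$.

If $\nu_k>\nu_l>0$, exchanging these two values cannot increase $\tau_k$, and it turns $p_k$ into $p_l$. Hence $p_k\ge p_l$. If $S$ is nonsingular, then $0<\tau_k<1$ almost surely, so this inequality is strict. If $S$ is singular, then $p_d=0<p_1$. ∎

**Proof of Proposition 3.2.** We have $b(w)=\frac1m\sum_i\mathbb E[q_i\mathcal P(S)x_i]$. All terms are equal, and conditioning the first on $\xi_1$ gives (2). Oddness is clear, and the two inequalities follow from $0\preceq\mathcal P\preceq I$.

Suppose the input has a density. Then $\operatorname{rank}S'\ge r$ almost surely. For finite $K$, the map $\mathcal P$ is continuous on matrices of rank at least $r$, by dominated convergence over $\Gamma$. For $K=\infty$ it is continuous wherever $\lambda_r>\lambda_{r+1}$. For each fixed $x$, this holds almost surely at $xx^\top+S'$. Indeed, the discriminant of its nonzero eigenvalues is a nonzero polynomial in $x_2,\dots,x_m$. Dominated convergence now gives continuity of $\psi$ and the second limit in (3).

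For the first limit, let $x\ne0$. Scale invariance gives $\psi(tx)/t=\mathbb E[\mathcal P(xx^\top+t^{-2}S')]x$. The extracted subspace contains $(xx^\top+t^{-2}S')^{K+1/2}\Gamma e_1$, or the top eigenvector if $K=\infty$. The line through this vector tends almost surely to $\mathbb Rx$. So the projection of $x$ tends to $x$. ∎

### A.2 Almost Sure Divergence

**Proof of Proposition 3.3.** Write $J=J[c]$, and let $M_t$ be the Hessian of the $t$-th minibatch loss. Then (1) reads

$$w_{t+1}=(I-\eta_t\Delta\Delta^\top M_t)w_t-\tfrac12\eta_t\mu(\Delta^\top M_t\Delta)\Delta=(I-\eta_tJ)w_t+\eta_t\zeta_t .$$

Given the past, $\zeta_t$ has mean zero and second moment at most $C(1+|w_t|^2)$.

**Step 1 (divergence in mean).** Let $a^\top J=-\gamma a^\top$ with $a\ne0$ and $\gamma>0$. Put $\pi_t=\prod_{s<t}(1+\gamma\eta_s)$, which tends to infinity. Then $Z_t=\langle a,w_t\rangle/\pi_t$ is a martingale. Since $F$ is a positive definite quadratic form, Jensen's inequality gives $\mathbb EF(w_t)\to\infty$ whenever $\langle a,w_0\rangle\ne0$.

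**Step 2 (the martingale converges).** Now let the steps be admissible. On the invariant complement of the unstable eigenvector, $\int_0^\infty\langle e^{-sJ}u,e^{-sJ}v\rangle ds$ is an inner product in which $J$ has positive symmetric part. Extend it by declaring the eigenvector orthogonal to this complement. Then $\langle w,Jw\rangle_*\ge-\gamma|w|_*^2$ for all $w$, and so

$$1+\mathbb E|w_{t+1}|_*^2\le(1+2\gamma\eta_t+C\eta_t^2)(1+\mathbb E|w_t|_*^2).$$

It follows that $1+\mathbb E|w_t|^2\le C\pi_t^2(1+|w_0|^2)$, and therefore

$$\mathbb E(Z_{t+1}-Z_t)^2\le C\eta_t^2(1+|w_0|^2).$$

Thus $Z_t$ converges almost surely and in $L^2$. Run all initial points with the same randomness. Each $Z_t$ is affine in $w_0$, so almost surely $Z_t$ converges for all $w_0$ to an affine function $Z_\infty(w_0)$.

**Step 3 (the limit is nonzero).** Restart the recursion at time $s$ from the point $a/|a|^2$. The bounds of Step 2 hold uniformly in $s$. The restarted martingale thus has a limit with mean $1$ and variance at most $C\sum_{t\ge s}\eta_t^2$. This limit is nonzero with probability tending to $1$ as $s\to\infty$.

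The map $w_0\mapsto w_s$ is almost surely bijective, because

$$\det(I-\eta_t\Delta\Delta^\top M_t)=1-\eta_t\Delta^\top M_t\Delta$$

and a Gaussian quadratic form is either zero or atomless. Hence $Z_\infty$ is almost surely not the zero function, and its zero set is then Lebesgue null. By Fubini's theorem, for almost every $w_0$ we have $Z_\infty(w_0)\ne0$ almost surely. This implies $|w_t|\to\infty$. ∎

### A.3 Realizing Polynomial Flows

Realization theorems for other systems go back to Smale (1976); see Andrade et al. (2021) for learning in games. Decomposing polynomial fields into ridge fields is also classical (Andersén, 1990). The issue here is that convexity allows only nondecreasing profiles and nonnegative coefficients.

A finite set *positively spans* a finite-dimensional space if its nonnegative combinations fill that space. Equivalently, $0$ is interior to its convex hull. This property survives small perturbations of the set. The coefficients can be chosen with sum at most a constant times the norm of the target.

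**Proof of Theorem 4.1.** Fix an odd $n\ge\deg V$, with $n=1$ if $V$ is linear. Let $\mathcal V_n$ be the space of polynomial maps $L\to\mathbb R^d$ of degree at most $n$ that vanish at $0$. Let $\mathcal G_n$ be the set of nondecreasing polynomials $g$ of degree at most $n$ with $g(0)=0$. For $g\in\mathcal G_n$ and $x\in\mathbb R^d$, define $\Phi_{g,x}\in\mathcal V_n$ by

$$\Phi_{g,x}(w)=g(\langle w,x\rangle)\psi(x).$$

**Step 1 (these maps generate $\mathcal V_n$ as a cone).** Choose $y_1,\dots,y_d\in L^\perp$ whose images under $\psi$ form a basis. Since $\psi$ is odd, the vectors $\psi(\pm y_j)$ positively span $\mathbb R^d$. By continuity, so do the vectors $\psi(v\pm y_j)$ for each small $v\in L$.

For $w\in L$ we have $\langle w,v\pm y_j\rangle=\langle w,v\rangle$. So the cone contains $w\mapsto g(\langle w,v\rangle)a$ for every $a\in\mathbb R^d$, every $g\in\mathcal G_n$ and every small $v\in L$. This family is closed under negation, so the cone contains its linear span.

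The set $\mathcal G_n$ spans $z,\dots,z^n$, because $z^j+C(z+z^n)$ is nondecreasing for large $C$. As $v$ ranges over an open subset of $L$, the powers $\langle w,v\rangle^j$ span the homogeneous polynomials of degree $j$. The linear span is therefore $\mathcal V_n$.

**Step 2 (from points to balls).** By Step 1, finitely many maps $\Phi_{g_i,x_i}$ positively span $\mathcal V_n$. The same holds for the averages $\mathbb E[\Phi_{g_i,x}\mid x\in O_i]$, where $O_i$ is a sufficiently small ball about $x_i$. By (2), every $\Phi\in\mathcal V_n$ is then the restriction to $L$ of the mean update of a convex loss with

$$\ell'(z;x)=\sum_i\alpha_i\mathbf 1_{O_i}(x)g_i(z),\qquad \alpha_i\ge0,\qquad \sum_i\alpha_i\le C\|\Phi\|. \tag{5}$$

Apply this to $\Phi=-V-J[1]|_L$, normalize by $\ell(0;x)=0$, and add $z^2/2$. The resulting loss has $\ell''\ge1$. Its mean update $b_1$ is a polynomial map on $\mathbb R^d$ that satisfies (a).

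**Step 3 (attraction).** Let $P_\perp$ be the projector onto $L^\perp$, and let $e_j$ be an orthonormal basis of $L^\perp$. By (3), $t^{-2}\sum_j\psi(te_j)(te_j)^\top\to P_\perp$. Given $\varepsilon>0$, we can therefore find a bounded $c_1\ge0$, supported on small balls about the points $te_j$, with $\|J[c_1]-P_\perp\|\le\varepsilon$.

Apply (5) with $n=1$ to $\Phi=-J[c_1]|_L$, which has norm at most $\varepsilon$. This gives $c_2\ge0$ with $\|J[c_2]\|\le C\varepsilon$, where $C$ does not depend on $\varepsilon$. For small $\varepsilon$, the matrix $J_0=J[c_1+c_2]$ vanishes on $L$ and satisfies $\|J_0-P_\perp\|\le\frac12$.

Add $\frac12\Lambda(c_1+c_2)z^2$ to the loss. This preserves (a). Since $b_1(w-w_\perp)\in L$, for $|w|\le\rho$ we obtain

$$\langle w_\perp,b(w)\rangle=\langle w_\perp,b_1(w)-b_1(w-w_\perp)\rangle+\Lambda\langle w_\perp,J_0w_\perp\rangle\ge(\Lambda/2-C_\rho)|w_\perp|^2 ,$$

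where $C_\rho$ is the Lipschitz constant of $b_1$ on the ball. A large $\Lambda$ gives (b). ∎

**Proof of Corollary 4.2.** If $\psi(x)\in\mathbb Rx$ for all $x$, then (2) gives the gradient form. By (3), every vector is an eigenvector of $\bar P$. Since $\operatorname{tr}\bar P=r$, we get $\bar P=\frac rdI$.

Otherwise, for some $x_0$, the component $v$ of $\psi(x_0)$ orthogonal to $x_0$ is nonzero. Put $L=\mathbb Rv$, so that $x_0\in L^\perp$. The span of $\psi(L^\perp)$ contains $L^\perp$ by (3), and it contains $\psi(x_0)\notin L^\perp$. Hence $L$ is free.

For any free line, apply Theorem 4.1 with $V(w)=w$. Then $J[c]=-I$ on $L$. By (b), the induced map on $\mathbb R^d/L\cong L^\perp$ has positive definite symmetric part. So $J[c]$ is a simple saddle, and Proposition 3.3 applies. This cannot happen in case (i), where every $J[c]$ is positive semidefinite. ∎

### A.4 Free Subspaces for Gaussian Inputs

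**Proof of Theorem 4.3(a).** If $\Sigma$ is a multiple of $I$, then $\psi(x)$ is fixed by every orthogonal map that fixes $x$. So $\psi(x)\in\mathbb Rx$.

Otherwise $D=\frac12(I-\Sigma^{-1})$ is not a multiple of $I$. Relative to standard Gaussian samples, the law of $S'$ has density proportional to $\exp\operatorname{tr}(DS')$. We may thus write $S'=U\operatorname{diag}(\lambda)U^\top$, where, given $\lambda$, the matrix $U$ has Haar density

$$\varrho(U)\propto\exp\sum_k\lambda_kD_k,\qquad D_k=u_k^\top Du_k .$$

Swapping columns $k$ and $l$ of $U$ gives

$$\mathbb E[D_k-D_l\mid\lambda]=\frac12\int(D_k-D_l)\big(1-e^{-(\lambda_k-\lambda_l)(D_k-D_l)}\big)\varrho(U)\,dU .$$

This vanishes if $\lambda_k=\lambda_l$. It is positive if $\lambda_k>\lambda_l$, because $D_k-D_l$ is continuous and not identically zero. Almost surely $\lambda_1>\lambda_d$, so Lemma 3.1 yields

$$\operatorname{tr}(D\bar P)-\frac rd\operatorname{tr}D=\frac1d\sum_{k<l}\mathbb E\big[(p_k-p_l)(D_k-D_l)\big]>0 .$$

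Hence $\bar P\ne\frac rdI$, and case (i) fails. ∎

**Lemma A.1.** *Let the input be $\mathcal N(0,\Sigma)$ and let $r=1$. For every unit vector $x$, the span of $\{\psi(tx):t>0\}$ contains $\Sigma^jx$ for all integers $0\le j\le K+1$.*

*Proof.* Let $a$ be a unit vector orthogonal to this span. By (3), $a\perp x$. By scale invariance,

$$a^\top\mathbb E[\mathcal P(xx^\top+\varepsilon S')]\,x=0\qquad\text{for all }\varepsilon>0. \tag{6}$$

**Step 1 (the top eigenprojector).** Let $\Theta$ be the top eigenprojector of $xx^\top+\varepsilon S'$, and put $s=\varepsilon\|S'\|$. The resolvent

$$\mathcal R(z)=(z-xx^\top)^{-1}=\frac1zI+\frac{xx^\top}{z(z-1)}$$

has norm at most $2$ on the circle $|z-1|=\frac12$. Integrating over this circle, define

$$\Theta_j=\frac1{2\pi i}\oint(\mathcal RS')^j\mathcal R\,dz .$$

Then $\Theta_0=xx^\top$ and $\|\Theta_j\|\le(2\|S'\|)^j$. For every $n\ge0$,

$$\Big\|\Theta-\sum_{j\le n}\varepsilon^j\Theta_j\Big\|\le C_ns^{n+1}. \tag{7}$$

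For $s\le\frac14$ this follows from the Neumann series. For $s>\frac14$ it follows from $\|\Theta\|=1$.

**Step 2 (finite $K$).** The eigenvalues of $xx^\top+\varepsilon S'$ satisfy $\lambda_1\ge1$ and $\lambda_2\le s$. By (4) and an integral in polar coordinates,

$$1-p_1\le\sum_{k\ge2}\mathbb E\frac{\nu_k\gamma_k^2}{\nu_1\gamma_1^2+\nu_k\gamma_k^2}=\sum_{k\ge2}\frac{\sqrt{\nu_k}}{\sqrt{\nu_1}+\sqrt{\nu_k}}\le d\,s^{K+1/2}.$$

We have $\mathcal P-\Theta=-(1-p_1)\Theta+\sum_{k\ge2}p_ku_ku_k^\top$. Using $a\perp x$ and (7) with $n=0$,

$$|a^\top(\mathcal P-\Theta)x|\le(1-p_1)\big(|\Theta a|+|(I-\Theta)x|\big)\le Cs^{K+3/2}.$$

Take expectations, and combine this with (6) and with (7) for $n=K+1$. This gives

$$\sum_{j\le K+1}\varepsilon^j\,a^\top\mathbb E[\Theta_j]x=O(\varepsilon^{K+3/2}).$$

So $a^\top\mathbb E[\Theta_j]x=0$ for all $j\le K+1$. If $K=\infty$, then $\mathcal P=\Theta$ and the same holds for every $j$.

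**Step 3 (Wick expansion).** Since $\mathcal Rx=x/(z-1)$, taking the term $I/z$ in each remaining resolvent contributes exactly $S'^jx$ to $\Theta_jx$. Every other contribution is a constant multiple of

$$S'^{\,i_0}x\prod_{l=1}^k\langle x,S'^{\,i_l}x\rangle,\qquad k\ge1,\quad i_1,\dots,i_k\ge1,\quad i_0+\dots+i_k=j .$$

Expand $S'$ into its samples and apply Wick's formula. Each pairing yields $\Sigma^ix$ times $k$ factors $\langle x,\Sigma^nx\rangle$ with $n\ge1$, times traces of powers of $\Sigma$. The exponents sum to $j$, so $i\le j-k$.

Thus $\Sigma^jx$ arises only from $\mathbb E[S'^j]x$. There all pairings have nonnegative coefficients, and pairing the two vectors within each factor $S'$ gives $(m-1)^j\Sigma^jx$. Therefore

$$\mathbb E[\Theta_j]x\in\alpha_j\Sigma^jx+\operatorname{span}\{x,\dots,\Sigma^{j-1}x\},\qquad \alpha_j>0 .$$

By induction, $a\perp\Sigma^jx$ for all $j\le K+1$. ∎

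**Proof of Theorem 4.3(b).** Split an orthonormal eigenbasis of $\Sigma$ into $\lceil d/(K+2)\rceil$ groups of size at most $K+2$. Use one group if $K=\infty$. Let $L^\perp$ be spanned by the normalized sums of the groups. Since the eigenvalues are distinct, Lemma A.1 and the Vandermonde determinant show that the span of $\psi(L^\perp)$ contains every group. So $L$ is free. ∎

### A.5 Convergence Below the Threshold

From now on $r=1$. The formula for $\mathcal P$ applies to positive semidefinite matrices of any size, with $\mathcal P(0)=0$. The SVD of $H$ gives

$$\mathcal P(HH^\top)H=H\Pi,\qquad \Pi:=\mathcal P(H^\top H)\succeq0. \tag{8}$$

**Proof of Theorem 5.1(a) and (d).**

**Step 1 (reduction).** It suffices to find $\gamma>0$ such that

$$\langle w-w^*,b(w)\rangle\ge\gamma|w-w^*|^2\quad\text{for all }w. \tag{9}$$

Indeed, the estimator has second moment at most $3\,\mathbb E|\nabla f|^2\le C(1+|w-w^*|^2)$. So $X_t=|w_t-w^*|^2$ satisfies

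$$\mathbb E[X_{t+1}\mid\text{past}]\le(1+C\eta_t^2)X_t+C\eta_t^2-2\gamma\eta_tX_t .$$

The Robbins–Siegmund theorem states that, under such an inequality with $\sum\eta_t^2<\infty$, the nonnegative process $X_t$ converges and $\sum\eta_tX_t<\infty$ almost surely. As $\sum\eta_t=\infty$, the limit is $0$.

If $\kappa=1$, then $b(w)=\frac1m\mathbb E[\mathcal P(S)S](w-w^*)$, and $\mathcal P(S)S\succeq0$. For finite $K$ this matrix has the same kernel as $S$, so its mean is positive definite. For $K=\infty$ its mean is $\mathbb E[\lambda_1u_1u_1^\top]$, which is positive definite under a positive density. This proves (d). For the rest of the proof let $K=0$.

**Step 2 (a bilinear form).** Let $\omega(x)=\mathbb E[\Pi_{11}\mid x_1=x]$. For $x\ne0$ this is positive, because $\Pi$ has the same kernel as $H$. Consider the Hilbert space with norm $\|h\|_\omega^2=\mathbb E[\omega(x)h(x)^2]$ and the symmetric form

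$$\mathcal B(h,g)=\frac1m\mathbb E\sum_{i,j}\Pi_{ij}h(x_i)g(x_j).$$

Since $|\Pi_{ij}|\le\sqrt{\Pi_{ii}\Pi_{jj}}$, Cauchy–Schwarz gives $\mathcal B(h,h)\le m\|h\|_\omega^2$. By exchangeability,

$$\mathcal B(h,h)=\|h\|_\omega^2+(m-1)\,\mathbb E[\Pi_{12}h(x_1)h(x_2)]. \tag{10}$$

**Step 3 (the last term is nonnegative).** Put $G=H^\top H$. For $K=0$ we have $\Pi=\mathbb E[zz^\top/|z|^2]$ with $z\sim\mathcal N(0,G)$. Substituting $|z|^{-2}=\frac12\int_0^\infty e^{-\theta|z|^2/2}d\theta$ gives

$$\Pi=\frac12\int_0^\infty\det(I+\theta G)^{-1/2}\,\frac{I-(I+\theta G)^{-1}}\theta\,d\theta .$$

Fix $\theta$ and $x_3,\dots,x_m$. Define

$$S''=\sum_{i\ge3}x_ix_i^\top,\qquad M=\theta(I+\theta S'')^{-1},\qquad n_i=\sqrt{1+x_i^\top Mx_i},\qquad \varrho=\frac{x_1^\top Mx_2}{n_1n_2}.$$

Then $|\varrho|<1$. The Schur complement of $I+\theta G$ on the first two coordinates is

$$\begin{pmatrix}n_1^2&\varrho\, n_1n_2\\ \varrho\, n_1n_2&n_2^2\end{pmatrix}.$$

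Consequently

$$\det(I+\theta G)=\det(I+\theta S'')\,n_1^2n_2^2(1-\varrho^2),\qquad \big[(I+\theta G)^{-1}\big]_{12}=\frac{-\varrho}{n_1n_2(1-\varrho^2)} .$$

The $(1,2)$ entry of the integrand is therefore

$$\frac{\det(I+\theta S'')^{-1/2}}{\theta}\cdot\frac{\varrho\,(1-\varrho^2)^{-3/2}}{n_1^2\,n_2^2}.$$

As a function of $(x_1,x_2)$, $\varrho$ is a positive semidefinite kernel. The series of $\varrho(1-\varrho^2)^{-3/2}$ has nonnegative coefficients. By the Schur product theorem, the integrand is a positive semidefinite kernel, and so is its bounded integral $\Pi_{12}$.

For bounded $h$, evaluate the quadratic form of this kernel at $N$ i.i.d. points with coefficients $h(x)/N$, and let $N\to\infty$. This shows that the last term of (10) is nonnegative. By density, the same holds for all $h$. Hence $\mathcal B(h,g)=\langle Th,g\rangle_\omega$ for a self-adjoint operator with $I\preceq T\preceq mI$.

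**Step 4 (angles).** This step is the classical argument for products of positive operators (Strang, 1962; Gustafson, 1968). If $I\preceq Y\preceq aI$, then $(Y-I)(aI-Y)\succeq0$, so

$$(1+a)\langle h,Yh\rangle\ge\|Yh\|^2+a\|h\|^2\ge2\sqrt a\,\|Yh\|\,\|h\| .$$

The angle between $h$ and $Yh$ is thus at most $\vartheta_a$, where $\cos\vartheta_a=\frac{2\sqrt a}{1+a}$ and $\sin\vartheta_a=\frac{a-1}{a+1}$.

Fix $w$ and put $h(x)=\langle w-w^*,x\rangle$. Since the problem is well specified, $\mathbb E[q_i\mid x_i]=c(x_i)h(x_i)$ for a function $1\le c\le\kappa$. By (8),

$$\langle w-w^*,b(w)\rangle=\mathcal B(h,ch)=\langle Th,ch\rangle_\omega .$$

The angle between $Th$ and $ch$ is at most $\vartheta_m+\vartheta_\kappa$. This sum is below $\pi/2$ exactly when $\frac{\kappa-1}{\kappa+1}<\frac{2\sqrt m}{m+1}$, that is, when $\kappa<\kappa_m$. Both vectors have norm at least $\|h\|_\omega$, so

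$$\langle w-w^*,b(w)\rangle\ge\cos(\vartheta_m+\vartheta_\kappa)\,\|h\|_\omega^2 .$$

Since $\mathbb E[\omega(x)xx^\top]\succ0$, this gives (9). ∎

### A.6 Divergence Above the Threshold

**Lemma A.2.** *Let $r=1$. Suppose a bounded input law and a weight $c$ give $J[c]_{dd}<0$. Then adding $d-1$ suitable rare inputs of weight $1$ makes $J[c]$ a simple saddle.*

*Proof.* Write $J=J[c]$ and $P=I-e_de_d^\top$. For large $\Lambda$, the matrix $P+J/\Lambda$ has $d-1$ eigenvalues near $1$ and one simple real eigenvalue $J_{dd}/\Lambda+O(\Lambda^{-2})$. Fix $\Lambda$ so that $J+\Lambda P$ is a simple saddle.

With probability $p$, replace an example by the input $Ne_j$ with weight $1$. Here $j$ is uniform on $\{1,\dots,d-1\}$ and $N^2=\Lambda(d-1)/p$. The new matrix is $\frac1m\mathbb E[\mathcal P(S)H\operatorname{diag}(c)H^\top]$. As $p\to0$:

- Batches with no rare input contribute $J+o(1)$.
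- Batches with one rare input have probability $mp(1+o(1))$. On them, both $\mathcal P(S)$ and $N^{-2}H\operatorname{diag}(c)H^\top$ tend uniformly to $e_je_j^\top$. They contribute $\Lambda P+o(1)$.
- The remaining batches contribute $O(p^2N^2)=o(1)$.

The new matrix therefore tends to $J+\Lambda P$, and it is a simple saddle for small $p$. In particular it is nonsingular, so the new law has $\mathbb Exx^\top\succ0$. ∎

**Proof of Theorem 5.1(b) and (c).** Put $s=\sqrt\kappa$. Take $x=(v,\delta h)$, where $v$ is a bounded random vector independent of $(c,h)$. The pair $(c,h)$ equals $(1,s)$ or $(s^2,\pm1)$ with equal probability, with the sign chosen below.

Suppose the Gram matrix of $v_1,\dots,v_m$ is almost surely a continuity point of $\mathcal P$. Let $\Pi^0$ be its image under $\mathcal P$, and put $\beta=\mathbb E[\mathbf 1^\top\Pi^0\mathbf 1]$. Since $\operatorname{tr}\Pi^0=1$, equation (8) and independence give

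$$\lim_{\delta\to0}\frac{m\,J[c]_{dd}}{\delta^2}=\mathbb E\sum_{i,j}\Pi^0_{ij}h_ic_jh_j=\mathbb E[ch^2]+(\beta-1)\,\mathbb E[h]\,\mathbb E[ch]. \tag{11}$$

By Lemma A.2 and Proposition 3.3, it suffices to make (11) negative.

For (b), take $v\equiv1$ and the minus sign. Then $\Pi^0=\mathbf 1\mathbf 1^\top/m$ for every $K$, so $\beta=m$. Expression (11) equals

$$\frac s4\big[(s+1)^2-m(s-1)^2\big],$$

which is negative exactly when $\kappa>\kappa_m$.

For (c), take $K=\infty$ and the plus sign. Now (11) equals

$$\frac s4\big[\beta(s+1)^2-(s-1)^2\big],$$

so it suffices to make $\beta$ small. Let $n>m$ and $v=e_I-\mathbf 1/n+\sigma U\in\mathbb R^n$. Here $I$ is uniform on $\{1,\dots,n\}$, and $U$ is independent and uniform in the unit ball. For $\sigma>0$ the Gram matrix almost surely has a simple top eigenvalue, so (11) applies.

With probability at least $1-m^2/n$, the $m$ sampled indices are distinct. In that event the Gram matrix tends to $I_m-\mathbf 1\mathbf 1^\top/n$ as $\sigma\to0$. The top eigenspace of this limit is $\mathbf 1^\perp$, so $\mathbf 1^\top\Pi^0\mathbf 1\to0$. Otherwise $\mathbf 1^\top\Pi^0\mathbf 1\le m$. Hence $\limsup_{\sigma\to0}\beta\le m^3/n$, which is as small as needed for large $n$.

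Finally, fix the problem given by Lemma A.2. By (4), $\mathcal P$ tends pointwise to its exact-SVD version as $K\to\infty$. So $J[c]$ converges as well, and it is a simple saddle for all large $K$. ∎
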